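# Exact boundedness and convergence criteria for viscosity approximation with Lipschitzian strong pseudo-contractions in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $T$ be a nonexpansive self-mapping of a closed convex subset $C$ of a real Hilbert space, with a fixed point $p$. Yang and He observed that the viscosity method $x_{n+1}=\lambda_nh(x_n)+(1-\lambda_n)Tx_n$ can be unbounded when $h:C\to C$ is a Lipschitzian strong pseudo-contraction. We determine the mappings $T$ for which this happens. Let $\tau(\varepsilon,R)$ be the least $k\ge1$ such that $\|T^{k+1}x-T^kx\|\le\varepsilon R$ for all $x\in C$ with $\|x-p\|\le R$. The iterates are bounded for all such $h$, all initial points and all parameters satisfying the usual conditions if and only if $\liminf_{R\to\infty}\tau(\varepsilon,R)<\infty$ for every $\varepsilon>0$. For the family of parameters $\lambda_n=(n+2)^{-a}$, $0<a\le1$, the exact condition is $\liminf_{R\to\infty}\log\tau(\varepsilon,R)/\log\log R=0$ for every $\varepsilon>0$. In both cases, strong convergence holds for all data if and only if, in addition, $\tau$ is finite everywhere. Whenever a criterion fails, there is a counterexample in which the Lipschitz constant of $h$ is arbitrarily close to one.

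**MSC:** 47H09; 47H10; 47J25; 65K10

**Keywords:** fixed point; nonexpansive mapping; strong pseudo-contraction; viscosity approximation method; asymptotic regularity

## 1 Introduction

Let $H$ be a real Hilbert space, let $C\subset H$ be closed and convex, and let $T:C\to C$ be nonexpansive with $\operatorname{Fix}(T)\ne\emptyset$. These assumptions are in force throughout. A mapping $h:C\to C$ is a *strong pseudo-contraction* if, for some $\alpha\in[0,1)$,

$$\langle h(x)-h(y),x-y\rangle\le\alpha\|x-y\|^2,\quad x,y\in C.$$

If $h$ is also Lipschitzian, then $I-h$ is Lipschitzian and strongly monotone. Hence exactly one point $x^*\in\operatorname{Fix}(T)$ satisfies

$$\langle h(x^*)-x^*,x-x^*\rangle\le0,\quad x\in\operatorname{Fix}(T).\tag{1.1}$$

The viscosity approximation method seeks $x^*$ by the iteration

$$x_0\in C,\qquad x_{n+1}=\lambda_nh(x_n)+(1-\lambda_n)Tx_n,\quad n\ge0.\tag{1.2}$$

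The usual conditions on $(\lambda_n)\subset(0,1)$ are:

(i) $\lambda_n\to0$;

(ii) $\sum_n\lambda_n=\infty$;

(iii) $\sum_n|\lambda_{n+1}-\lambda_n|<\infty$ or $\lambda_{n+1}/\lambda_n\to1$.

For constant $h$ this is Halpern's iteration [1–3]. The extension to contractions is due to Moudafi, and to Xu under the conditions above.

**Theorem 1.1** ([4, 5]) *If $h$ is a contraction and* (i)–(iii) *hold, then* (1.2) *converges strongly to $x^*$.*

Suzuki [6] admitted Meir–Keeler contractions. Wu, Cho and Shang [7] used strong pseudo-contractions in a viscosity method for semigroups. Yang and He [8] asked whether Theorem 1.1 holds for all Lipschitzian strong pseudo-contractions. They showed that (1.2) can be unbounded when $T$ is a rotation of the plane, whereas the following extension of Xu's alternative regularization method [9] always works.

**Theorem 1.2** ([8]) *If $h$ is a Lipschitzian strong pseudo-contraction and* (i)–(iii) *hold, then $x_{n+1}=T(\lambda_nh(x_n)+(1-\lambda_n)x_n)$ converges strongly to $x^*$.*

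After a change of variables, this is Yamada's hybrid steepest descent method [10]; see [11] for its relation to Theorem 1.1.

Our purpose is to find all mappings $T$ for which the question of Yang and He has a positive answer. We call $(x_n)$ a *viscosity sequence* if it is generated by (1.2) from some $x_0\in C$ and some Lipschitzian strong pseudo-contraction $h:C\to C$.

A simple example shows that it is not enough to exclude rotations. Take $C=H=\mathbb R$ and

$$Tx=-\operatorname{sgn}(x)\max\{|x|-1,0\},\qquad h(x)=-3x,\qquad\lambda_n=\frac1{n+2},\qquad x_0=2.$$

Every bounded set is mapped to $\{0\}$ by some power of $T$. Nevertheless $|x_{n+1}|\ge(1+2\lambda_n)|x_n|-1$, so $|x_n|\ge n+2$. The obstruction lies at infinity.

To measure it, fix $p\in\operatorname{Fix}(T)$ and define the *regularity time*

$$\tau(\varepsilon,R)\triangleq\inf\bigl\{k\ge1:\|T^{k+1}x-T^kx\|\le\varepsilon R\text{ for all }x\in C\text{ with }\|x-p\|\le R\bigr\},$$

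where $\inf\emptyset=\infty$. We consider three conditions:

(R) $\tau(\varepsilon,R)<\infty$ for all $\varepsilon,R>0$;

(B) $\liminf_{R\to\infty}\tau(\varepsilon,R)<\infty$ for every $\varepsilon>0$;

(P) $\liminf_{R\to\infty}\dfrac{\log\tau(\varepsilon,R)}{\log\log R}=0$ for every $\varepsilon>0$.

Condition (R) is uniform asymptotic regularity on bounded sets (see [12, 13]). Conditions (B) and (P) constrain $T$ only along a sequence of radii, which may be arbitrarily sparse.

Our main results are Theorems 5.1 and 5.2. All viscosity sequences with parameters satisfying (i)–(iii) are bounded if and only if (B) holds. They all converge strongly if and only if (B) and (R) hold. For the family $\lambda_n=(n+2)^{-a}$, $0<a\le1$, the same statements hold with (P) in place of (B).

The main difficulty is the necessity of (B) and (P). Their failure supplies only finite pieces of oscillating orbits, and pieces at different scales are unrelated. We must construct a single mapping $h$, independent of $n$, which transfers the iterates from each piece to the next.

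Several ingredients are classical. Nonexpansive dynamics are isometric on limit sets [14], and almost isometric behaviour implies almost affine behaviour [15]. The passage from boundedness and (R) to convergence follows the arguments that remove (iii) for averaged and strongly nonexpansive mappings [16, 17].

Section 2 contains the lemmas. Section 3 gives sufficient conditions, and Section 4 constructs divergent sequences. Section 5 combines them into exact criteria. Section 6 treats finitely many mappings.

We use the following notation:

1. $\rightharpoonup$ denotes weak convergence, and $P_K$ is the metric projection onto $K$.
2. $t_n\triangleq\sum_{i<n}\lambda_i$ and $\tau_*(\varepsilon,R)\triangleq\inf_{R'\ge R}\tau(\varepsilon,R')$.
3. $Da_k\triangleq a_k-a_{k+1}$ for a sequence $(a_k)$ in $H$.
4. $O(b)$ is a scalar or vector of norm at most a constant times $b$. For positive quantities, $a\gtrsim b$ means $b=O(a)$.

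## 2 Preliminaries

The first two lemmas are standard.

**Lemma 2.1** ([18]) *Suppose that $a_n\ge0$ and $a_{n+1}\le(1-\gamma_n)a_n+\gamma_n\delta_n$, where $\gamma_n\in(0,1)$, $\sum\gamma_n=\infty$ and $\limsup\delta_n\le0$. Then $a_n\to0$.*

**Lemma 2.2** ([19]) *If $x_n\in C$, $x_n\rightharpoonup z$ and $x_n-Tx_n\to0$, then $Tz=z$.*

The *defect* of $x,y\in C$ is $\operatorname{def}(x,y)\triangleq\|x-y\|^2-\|Tx-Ty\|^2\ge0$. If $T0=0$, then

$$2\langle x,y\rangle-2\langle Tx,Ty\rangle=\operatorname{def}(x,0)+\operatorname{def}(y,0)-\operatorname{def}(x,y).\tag{2.1}$$

**Lemma 2.3** ([15]) *If $\operatorname{def}\le\varepsilon^2$ on a bounded set $F\subset C$, then $\|T(\sum\pi_iy_i)-\sum\pi_iTy_i\|\le\varepsilon$ for every finite or countable convex combination of points $y_i\in F$.*

*Proof* Put $y=\sum\pi_iy_i$. Apply the identity

$$\Bigl\|u-\sum_i\pi_iu_i\Bigr\|^2=\sum_i\pi_i\|u-u_i\|^2-\frac12\sum_{i,j}\pi_i\pi_j\|u_i-u_j\|^2$$

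to $Ty,Ty_i$ and to $y,y_i$, and subtract. □

**Lemma 2.4** *Let $E\subset C$, $0\le q<1$ and $0<\kappa\le1/8$. Suppose that $g:E\to C$ satisfies*

$$\|g(x)-g(y)\|^2\le q\|x-y\|^2+\kappa\|(x-y)-(g(x)-g(y))\|^2,\quad x,y\in E.\tag{2.2}$$

*Then $g$ extends to a $(1+6\kappa)$-Lipschitzian strong pseudo-contraction $h:C\to C$.*

*Proof* Expansion shows that (2.2) holds exactly when $(1-\kappa)g+\kappa I$ is Lipschitzian with constant $\sqrt{\kappa+(1-\kappa)q}$. By the Kirszbraun–Valentine theorem [20], a Lipschitzian mapping from a subset of $H$ into $H$ extends to $H$ with the same constant. So $g$ has an extension $\tilde g:H\to H$ satisfying (2.2).

Let $h=P_C\tilde g$, and write $\Delta$ for the difference of values at two points. Firm nonexpansiveness of $P_C$ gives

$$\|\Delta h\|^2\le\|\Delta\tilde g\|^2-\|\Delta\tilde g-\Delta h\|^2\le q\|\Delta x\|^2+2\kappa\|\Delta x-\Delta h\|^2.$$

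Thus $(1-2\kappa)h+2\kappa I$ is a contraction. It follows that $h$ is a strong pseudo-contraction with Lipschitz constant at most $(1+2\kappa)/(1-2\kappa)\le1+6\kappa$. □

Let $N\ge100$ be an integer. A family of sequences in the unit ball of $H$ is *$N$-stationary* if any two members $u,v$, possibly equal, satisfy

$$|\langle u_{k+i},v_{l+i}\rangle-\langle u_k,v_l\rangle|\le N^{-2}\tag{2.3}$$

whenever all four indices lie in $[0,N^3]$. An *$N$-average* of $(y_k)_{k\ge0}$ is a sequence $a_k=\sum_{i=0}^{20N^2}\pi_iy_{k+i}$, where $\pi$ is a probability vector. The $N$-averages of members of an $N$-stationary family satisfy (2.3) for indices in $[0,80N^2]$.

The next lemma produces an average on which differences of residuals control differences of points.

**Lemma 2.5** *Let $0<\delta\le1$ and $N\ge100/\delta$. If $y$ is $N$-stationary and $\|Dy_0\|\ge\delta$, then $y$ has an $N$-average $a$ such that*

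$$\|Da_k\|\ge\frac\delta2,\qquad\|Da_k-Da_l\|^2\ge\frac{\delta^2}2\|a_k-a_l\|^2-\frac2N\tag{2.4}$$

*for all $0\le k,l\le20N^2$ with $|k-l|\le N$.*

*Proof* Write $u^{(l)}=(u_{k+l})_{k\ge0}$ and consider the quadratic form $Q(u)=\|Du_0\|^2-\frac{\delta^2}2\|u_0\|^2$. Start with $a=y$, so that $Q(a)\ge\delta^2/2$.

If $Q(a-a^{(l)})<-1/N$ for some $1\le l\le N$, replace $a$ by $(a+a^{(l)})/2$. The parallelogram law and (2.3) give

$$Q\Bigl(\frac{a+a^{(l)}}2\Bigr)=\frac{Q(a)+Q(a^{(l)})}2-\frac{Q(a-a^{(l)})}4\ge Q(a)-\frac5{2N^2}+\frac1{4N}\ge Q(a)+\frac1{5N}.$$

Since $Q\le4$ on sequences in the unit ball, fewer than $20N$ replacements occur. Each lengthens the support of $\pi$ by at most $N$, so $a$ remains an $N$-average.

At the end, $Q(a)\ge\delta^2/2$ and $Q(a-a^{(l)})\ge-1/N$ for all $l\le N$. A shift by $k\le20N^2$ changes these values by at most $5N^{-2}$ and $20N^{-2}$, respectively. This proves (2.4). □

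Two such sequences can be shifted so that their residuals do not cancel.

**Lemma 2.6** *Let $a,b$ be $N$-averages of members of an $N$-stationary family, and let $0\le k\le20N^2$. There is an integer $l\in[0,16N^2]$ such that, for $0\le i,i'\le N$,*

$$\langle Da_{k+i},Db_{l+i}\rangle\ge-\frac5N,\qquad\langle Da_{k+i}-Da_{k+i'},Db_{l+i}-Db_{l+i'}\rangle\ge-\frac5N.\tag{2.5}$$

*Proof* Put $\chi(l)=\langle Da_k,Db_l\rangle$, so that $|\chi|\le4$. The sum of $\chi(l)$ over $10N^2\le l<10N^2+N$ telescopes and is at least $-4$. Start at an index in this range with $\chi(l)\ge-4/N$.

Whenever $\chi(l')>\chi(l)+1/N$ for some $l'$ with $|l'-l|\le N$, move to $l'$. There are at most $5N$ moves, so the process stops in $[5N^2,16N^2]$. By (2.3), $\langle Da_{k+i},Db_{l+i'}\rangle$ is within $4N^{-2}$ of $\chi(l+i'-i)$. This gives the first inequality. The left side of the second is at least

$$2\chi(l)-\chi(l+i'-i)-\chi(l+i-i')-16N^{-2}\ge-\frac5N.\qquad\square$$

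We call $(\lambda_n)\subset(0,1)$ *slow* if it is nonincreasing, tends to zero, and satisfies Lions' condition $1/\lambda_{n+1}-1/\lambda_n\to0$ (cf. [2]). Slow sequences satisfy (i)–(iii). Examples are $(n+2)^{-a}$ with $0<a<1$.

The last lemma turns a suitable approximate trajectory into a viscosity sequence.

**Lemma 2.7** *Let $(\lambda_n)$ be slow, $K\ge1$ and $\varepsilon>0$. The following holds for every sufficiently small $\sigma>0$, the threshold depending only on these data.*

*Let $(r_n)$ be positive and nondecreasing, let $z_n,h_n\in C$, and put $\Gamma_{nm}=\|(z_m-Tz_m)-(z_n-Tz_n)\|$. Assume that, for all $0\le n<m$,*

$$\|z_{n+1}-\lambda_nh_n-(1-\lambda_n)Tz_n\|\le K\sigma^2\lambda_n^2r_n,\tag{2.6}$$

$$\sigma\lambda_nr_m+\|z_m-z_n\|\le K\Gamma_{nm},\qquad\|(h_m-Tz_m)-(h_n-Tz_n)\|\le K\sigma\Gamma_{nm}.\tag{2.7}$$

*Then there is a $(1+\varepsilon)$-Lipschitzian strong pseudo-contraction $h:C\to C$ for which* (1.2)*, started at $z_0$, satisfies $\|x_n-z_n\|\le\sigma r_n$ for all $n$.*

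*Proof* Define $x_0=z_0$ and $x_{n+1}=\lambda_nh_n+(1-\lambda_n)Tx_n$. By (2.6), the numbers $u_n=\|x_n-z_n\|/(K\sigma^2\lambda_nr_n)$ satisfy

$$u_0=0,\qquad u_{n+1}\le\frac{\lambda_n}{\lambda_{n+1}}\bigl((1-\lambda_n)u_n+\lambda_n\bigr).$$

Eventually $\lambda_n/\lambda_{n+1}\le1+\lambda_n/2$, and then $u_{n+1}\le(1-\lambda_n/2)u_n+2\lambda_n$. Hence $(u_n)$ has a bound depending only on $(\lambda_n)$. Thus $x_n-z_n=O(\sigma^2\lambda_nr_n)$, which gives the required estimate for small $\sigma$.

Fix $n<m$, put $\Gamma=\Gamma_{nm}>0$, and let $\Delta$ denote differences between these two indices. By (2.7),

$$\Delta x=\Delta z+O(\sigma\Gamma),\qquad\Delta h=\Delta(Tz)+O(\sigma\Gamma),\qquad\Gamma/2\le\|\Delta z\|\le K\Gamma.$$

For small $\sigma$ it follows that $x_n\ne x_m$ and $\|\Delta x-\Delta h\|\ge\Gamma/2$. Since $T$ is nonexpansive,

$$\|\Delta h\|^2\le\|\Delta x\|^2+O(\sigma\Gamma^2)\le(1-\sigma)\|\Delta x\|^2+O(\sigma)\|\Delta x-\Delta h\|^2.$$

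Apply Lemma 2.4 to the mapping $x_n\mapsto h_n$. □

## 3 Bounded and convergent sequences

In this section $(\lambda_n)\subset(0,1)$ satisfies (i) and (ii), and $\bar\lambda_n\triangleq\sup_{m\ge n}\lambda_m$.

**Theorem 3.1** *Suppose that*

$$\liminf_{n\to\infty}\bar\lambda_n\,\tau_*(\varepsilon,e^{ct_n})=0\quad\text{for all }\varepsilon,c>0.\tag{3.1}$$

*Then every viscosity sequence with parameters $(\lambda_n)$ is bounded.*

*Proof* Translate so that $p=0$. Let $L\ge1$ bound both $\|h(0)\|$ and the Lipschitz constant of $h$. Then $1+\|x_{n+1}\|\le(1+L\lambda_n)(1+\|x_n\|)$, whence

$$\|x_n\|\le(1+\|x_0\|)e^{Lt_n}.\tag{3.2}$$

Take $\varepsilon=(1-\alpha)/(10L)$ and $c=L+1$. By (3.1), there are arbitrarily large $N$ and radii $R\ge e^{ct_N}$ such that $k=\tau(\varepsilon,R)$ satisfies $k\bar\lambda_N\le\varepsilon/(6L)$. In particular $t_{N+k}\le t_N+1$. By (3.2), we can choose $N$ so large that $\|h(0)\|\le\varepsilon R$ and $\|x_i\|\le R$ for all $i\le N+k$.

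Suppose that $n\ge N+k$ and $\|x_i\|\le R$ for $i\le n$. For $N\le i\le n$ we have $\|h(x_i)\|\le2LR$ and $\|x_{i+1}-Tx_i\|\le3LR\bar\lambda_N$. Therefore $\|x_n-T^kx_{n-k}\|\le\varepsilon R/2$, and the definition of $k$ gives $\|x_n-Tx_n\|\le2\varepsilon R$. Consequently

$$\begin{aligned}\langle h(x_n),Tx_n\rangle&=\langle h(x_n)-h(0),x_n\rangle+\langle h(0),x_n\rangle+\langle h(x_n),Tx_n-x_n\rangle\\&\le(\alpha+5L\varepsilon)R^2=\tfrac12(1+\alpha)R^2.\end{aligned}$$

Squaring (1.2), we obtain

$$\|x_{n+1}\|^2\le\bigl(1-(1-\alpha)\lambda_n+5L^2\lambda_n^2\bigr)R^2\le R^2,$$

because $\lambda_n\le(1-\alpha)/(60L^2)$. The result follows by induction. □

**Theorem 3.2** *If* (R) *holds, then every bounded viscosity sequence with parameters $(\lambda_n)$ converges strongly to the solution $x^*$ of* (1.1).

*Proof* Since $x_{n+1}-Tx_n\to0$, we have $x_{n+k}-T^kx_n\to0$ for each $k$. Condition (R) then gives $x_n-Tx_n\to0$, and hence $x_{n+1}-x_n\to0$. Lemma 2.2 and (1.1) imply $\limsup\langle h(x^*)-x^*,x_n-x^*\rangle\le0$. Finally,

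$$\begin{aligned}\|x_{n+1}-x^*\|^2&\le(1-\lambda_n)^2\|x_n-x^*\|^2+2\lambda_n\langle h(x_n)-x^*,x_{n+1}-x^*\rangle\\&\le\bigl(1-2(1-\alpha)\lambda_n\bigr)\|x_n-x^*\|^2+2\lambda_n\bigl(\langle h(x^*)-x^*,x_n-x^*\rangle+o(1)\bigr).\end{aligned}$$

Lemma 2.1, applied for large $n$, completes the proof. □

## 4 Divergent sequences

In this section $(\lambda_n)$ is slow. Given a small $\sigma>0$, choose $n_*$ such that $\lambda_{n_*}\le\sigma^2$ and $1/\lambda_{n+1}-1/\lambda_n\le\sigma^2$ for $n\ge n_*$. Set

$$s_n\triangleq\sigma t_n,\qquad\theta_n\triangleq\lambda_{\max\{n,n_*\}}.$$

Then $(\theta_n)$ is nonincreasing, $\theta_n\le\min\{\lambda_n,\sigma^2\}$, and

$$\theta_n^3\le\sigma^2\lambda_n^2,\qquad\log(\theta_n/\theta_m)\le\sigma(s_m-s_n)\quad(n\le m).\tag{4.1}$$

The implied constants below depend only on the number $\delta$ in each proof. In particular, they do not depend on $\sigma$, which is taken sufficiently small throughout.

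The next theorem is a converse of Theorem 3.1, up to a fixed power of $\lambda_n$. We put $A=2500$ and make no attempt to optimize this exponent.

**Theorem 4.1** *Let $(\lambda_n)$ be slow. Suppose that there is $\delta>0$ such that, for every $c>0$,*

$$\tau_*(\delta,e^{ct_n})\ge\lambda_n^{-A}\quad\text{for all sufficiently large }n.\tag{4.2}$$

*Then for every $\varepsilon>0$ there are $x_0\in C$ and a $(1+\varepsilon)$-Lipschitzian strong pseudo-contraction $h:C\to C$ such that* (1.2) *satisfies $\|x_n\|\to\infty$.*

*Proof* We may assume $p=0$ and $\delta\le1$. Take $n_*$ so large that (4.2), with $c=\sigma$, holds for all $n\ge n_*$.

The approximate trajectory will be a sum of two averaged orbit pieces with growing amplitudes. Each piece is replaced when its amplitude is negligible compared with the other.

*Step 1. The amplitudes.* Put $n_0=n_1=0$, and write $S_j=s_{n_j}$ and $L_j=\log(1/\theta_{n_j})$. For $j\ge1$, let $n_{j+1}$ be the first $n$ with $s_n\ge S_j+8L_j$. We call $[n_j,n_{j+1})$ *stage $j$*. By (4.1),

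$$2\log(1/\sigma)\le L_j\le L_{j+1}\le(1+9\sigma)L_j,\qquad S_{j+3}-S_j\le25L_j.$$

Define $\psi(S_j)=2(-1)^jL_j$ for $j\ge1$, and join consecutive values by half a cosine wave. Then $\psi$ is $C^1$ on $[0,\infty)$, $|\psi'|\le1$, and $\psi'$ is $1$-Lipschitzian. Set

$$\phi_j(s)=\exp\bigl(s_{n_*}+2s-(-1)^j\psi(s)\bigr),\qquad r(s)=\phi_0(s)+\phi_1(s),\qquad r_n=r(s_n).$$

The function $\phi_j$ depends only on the parity of $j$, and

$$\phi_j\le\phi_j'\le3\phi_j,\qquad|\phi_j''|\le10\phi_j\ \text{a.e.},\qquad\frac{\phi_j(S_j)}{\phi_{j-1}(S_j)}=\theta_{n_j}^4\quad(j\ge1).\tag{4.3}$$

Let $N_j=\lceil e^{80L_j}\rceil$ and $R_j=2r(S_{j+3})$. We have $R_j\le2e^{75L_j}r(S_j)$ and $n_{j+3}-n_j\le25L_j/(\sigma\theta_{n_{j+3}})$. For small $\sigma$, therefore, $N_j\ge100/\delta$ and

$$N_j\le N_{j+1}\le N_j^2,\qquad R_j\le N_jr(S_j),\qquad n_{j+3}-n_j\le N_j,\qquad N_j^{-1}\le\theta_{n_{j+3}}^6.\tag{4.4}$$

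*Step 2. Compatible orbit pieces.* Since $R_j\ge\exp(s_{\max\{n_j,n_*\}})$, assumption (4.2) gives $\tau(\delta,R_j)\ge e^{AL_j}>N_j^{30}$. Residuals are nonincreasing along orbits. Hence there is $w_j\in C$ with $\|w_j\|\le R_j$ and

$$\|T^{i+1}w_j-T^iw_j\|>\delta R_j\quad\text{for }i\in I_j\triangleq\{0,\dots,N_j^{30}-1\}.$$

We claim that points $y_j=T^{i_j}w_j$, $i_j\in I_j$, can be chosen so that, for every $j\ge1$,

$$\operatorname{def}\le N_j^{-5}r(S_j)^2\quad\text{on }F_j\triangleq\{0\}\cup\{T^ky_{j-1},T^ky_j:0\le k\le N_j^3\}.\tag{4.5}$$

Fix $j$. Let $E(i,i')$ be the sum of the squared distances between all pairs in the list

$$0,\qquad T^{k+i}w_{j-1},\qquad T^{k+i'}w_j\qquad(0\le k\le N_j^3).$$

Then $E=O(N_j^6R_j^2)=O(N_j^8r(S_j)^2)$. The sum of the defects of these pairs is $E(i,i')-E(i+1,i'+1)$. It telescopes along each of the fewer than $2|I_j|$ diagonals of $I_{j-1}\times I_j$. Since $|I_{j-1}|\ge N_j^{15}$, its mean over this rectangle is $O(N_j^{-7}r(S_j)^2)$. Thus at most one quarter of the pairs $(i,i')$ violate (4.5). Call the remaining pairs *good*.

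Call $i\in I_{j-1}$ *promising* if it forms a good pair with more than half of $I_j$. At least half of $I_{j-1}$ is promising. This holds for every $j$, so each promising element of $I_{j-1}$ forms a good pair with a promising element of $I_j$. Successive choices prove the claim.

*Step 3. Averaging and shifting.* By (2.1) and (4.5), the sequences $(T^ky_{j-1}/R_{j-1})_k$ and $(T^ky_j/R_j)_k$ form an $N_j$-stationary family. Note also that $N_0=N_1$. For $j\ge0$, let $b^j$ be the $N_j$-average of $(T^ky_j/R_j)_k$ given by Lemma 2.5.

Put $l_0=0$. For $j\ge1$, obtain $l_j$ from Lemma 2.6, applied to $b^{j-1},b^j$ with $N=N_j$ and $k=l_{j-1}+n_j-n_{j-1}$. Define

$$a^j_n=b^j_{l_j+n-n_j},\quad n\ge n_j.$$

By (4.4), the sequence $a^j$ satisfies (2.4), with $N=N_j$, at all times in $[n_j,n_{j+3}]$. The pair $a^{j-1},a^j$ satisfies (2.5), with $N=N_j$, at all times in $[n_j,n_{j+2}]$.

For $n$ in stage $j$, let $J_n=\{j-1,j\}$ and define

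$$z_n=\sum_{i\in J_n}\phi_i(s_n)a^i_n,\qquad h_n=\sum_{i\in J_n}(\phi_i+\sigma\phi_i')(s_n)a^i_{n+1},\qquad d_n=\sum_{i\in J_n}\phi_i(s_n)Da^i_n.\tag{4.6}$$

Since $R_i\ge2r_n$ for $i\in J_n$, both $z_n$ and $h_n$ lie in the convex hull of $F_j$, hence in $C$. Lemma 2.3 and (4.5) give

$$z_n-Tz_n=d_n+O(\theta_n^3r_n),\qquad h_n-Tz_n=\sigma\sum_{i\in J_n}\phi_i'(s_n)a^i_{n+1}+O(\theta_n^3r_n).\tag{4.7}$$

Changes of stage are handled by the following observation.

$(*)$ *If $n<m$ and $s_m-s_n\le1$, then replacing $J_m$ by $J_n$ in the sums at time $m$ changes them by $O(\theta_n^3r_m)$.*

Indeed, suppose that $n$ is in stage $j$ and $m$ is not. Then $m$ is in stage $j+1$ and $s_m\in[S_{j+1},S_{j+1}+1]$. On this interval $\phi_{j-1}=\phi_{j+1}\le e^2\theta_{n_{j+1}}^4\phi_j$ by (4.3), which proves $(*)$.

Taylor's formula gives

$$\phi_i(s_{n+1})=\phi_i(s_n)+\sigma\lambda_n\phi_i'(s_n)+O\bigl(\sigma^2\lambda_n^2\phi_i(s_n)\bigr).$$

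Together with $(*)$, (4.1) and (4.7), this proves (2.6).

*Step 4. Growth of the residual.* Fix $j\ge1$. Let $G_1=\|Da^{j-1}_{n_j}\|^2$, $G_2=\|Da^j_{n_j}\|^2$ and $G_3=\max\{0,\langle Da^{j-1}_{n_j},Da^j_{n_j}\rangle\}$. Put

$$\Phi=\bigl(G_1\phi_{j-1}^2+G_2\phi_j^2+2G_3\phi_{j-1}\phi_j\bigr)^{1/2}.$$

Then $\Phi\ge\delta r/4$ by (2.4), and $\Phi'\ge\Phi$ by (4.3). For $n$ in stage $j$, stationarity, the first inequality in (2.5) and $(*)$ yield

$$\|d_m\|=\Phi(s_m)+O(\theta_n^3r_n),\quad m=n,n+1.$$

By (4.1), it follows that $\|d_n\|\gtrsim r_n$ and

$$\|d_{n+1}\|-\|d_n\|\gtrsim\sigma\lambda_nr_n\gtrsim r_{n+1}-r_n.$$

Summing and using $r'\ge r$, we find $\|d_m-d_n\|\gtrsim r_m-r_n\gtrsim\min\{1,s_m-s_n\}r_m$ for all $n<m$. In view of (4.1) and (4.7),

$$\Gamma_{nm}\gtrsim\min\{1,s_m-s_n\}r_m\ge\sigma\lambda_nr_m,\qquad\theta_n^3r_m=O(\sigma\Gamma_{nm}).\tag{4.8}$$

*Step 5. Verification of* (2.7). Write $\Gamma=\Gamma_{nm}$. If $s_m-s_n>1$, then $r_m=O(\Gamma)$, and (2.7) follows from (4.6)–(4.8).

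Suppose that $s_m-s_n\le1$. By $(*)$ we may sum over $J_n$ at both times. By (4.3) and (4.8), the changes in $\phi_i$ and $\phi_i'$ between $s_n$ and $s_m$ are $O(\Gamma)$. Hence

$$\sum_{i\in J_n}\phi_i(s_n)(Da^i_m-Da^i_n)=O(\Gamma).\tag{4.9}$$

Square this relation and use the second inequality in (2.5). Since $r_m^2/N_i=O(\Gamma^2)$ for $i\in J_n$, by (4.4) and (4.8), we get

$$\sum_{i\in J_n}\phi_i(s_n)^2\|Da^i_m-Da^i_n\|^2=O(\Gamma^2).\tag{4.10}$$

Now (2.4) and the identity $a_{k+1}=a_k-Da_k$ give

$$\sum_{i\in J_n}\phi_i(s_n)^2\bigl(\|a^i_m-a^i_n\|^2+\|a^i_{m+1}-a^i_{n+1}\|^2\bigr)=O(\Gamma^2).\tag{4.11}$$

By (4.6) and (4.7), we conclude that $z_m-z_n=O(\Gamma)$ and $(h_m-Tz_m)-(h_n-Tz_n)=O(\sigma\Gamma)$.

Thus (2.6) and (2.7) hold with $K$ depending only on $\delta$. For small $\sigma$, Lemma 2.7 supplies $h$ and a sequence satisfying

$$\|x_n\|\ge\tfrac12\|z_n-Tz_n\|-\sigma r_n\gtrsim r_n\to\infty.\qquad\square$$

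To pass from boundedness to convergence, we also need the obstruction at a finite scale.

**Theorem 4.2** *Let $(\lambda_n)$ be slow and suppose that* (R) *fails. Then for every $\varepsilon>0$ there are $x_0\in C$ and a $(1+\varepsilon)$-Lipschitzian strong pseudo-contraction $h:C\to C$ such that* (1.2) *is bounded and $\inf_n\|x_n-Tx_n\|>0$.*

*Proof* *Step 1. A dichotomy.* We show that, for some $q\in\operatorname{Fix}(T)$, one of the following holds.

(a) There is $y\ne Ty$ such that $\operatorname{def}=0$ on $\{q\}\cup\{T^ky:k\ge0\}$.

(b) There is a bounded sequence $(y_i)\subset C$ with $\inf_i\|y_i-Ty_i\|>0$ such that $T^ky_i\rightharpoonup q$, $\operatorname{def}(T^ky_i,q)\to0$ and $\operatorname{def}(T^ky_i,T^ly_i)\to0$ for all $k,l$.

Assume $p=0$. There are $\delta>0$ and a bounded sequence $(w_k)\subset C$ with $\|T^{k+1}w_k-T^kw_k\|\ge\delta$. Let $W$ be the union of their orbits. Its closed convex hull is bounded and separable, so it is compact and metrizable in the weak topology. To $y\in W$ associate the array

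$$\bigl((T^ky)_{k\ge0},(\langle T^ky,T^ly\rangle)_{k,l\ge0}\bigr).$$

Take the closure of these arrays in the product topology, using the weak topology for the vectors. Let $\Omega$ consist of the points $((v_k),(g_{kl}))$ of the closure with $g_{kk}-2g_{k,k+1}+g_{k+1,k+1}\ge\delta^2$ for all $k$.

This is a nonempty compact metrizable space, and the shift $\Sigma$ of all indices maps it continuously into itself. By the Krylov–Bogolyubov theorem [21], it carries a $\Sigma$-invariant probability measure. Integration shows that a bounded Borel function $f$ with $f\circ\Sigma\le f$ a.e. satisfies $f\circ\Sigma=f$ a.e.

Apply this to $g_{00}$ and to $g_{00}-2g_{0l}+g_{ll}$. We obtain $g_{k+1,l+1}=g_{kl}$ a.e. for all $k,l$. Next take $f=g_{00}-\|v_0\|^2$. If a point of $\Omega$ is the limit of the arrays of $y_i$, then at that point

$$f=\lim_i\|y_i-v_0\|^2\ge\lim_i\|Ty_i-Tv_0\|^2=f\circ\Sigma+\|v_1-Tv_0\|^2.$$

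Hence $v_{k+1}=Tv_k$ a.e. The same principle now shows that $\|v_k\|$ and $\|v_k-v_{k+l}\|$ are a.e. independent of $k$.

Choose a point with all these properties. If $v_1\ne v_0$, then (a) holds with $q=0$ and $y=v_0$. Otherwise $q=v_0$ is fixed and $\langle T^ky_i-q,T^ly_i-q\rangle\to g_{kl}-\|q\|^2$. After discarding finitely many $y_i$, we obtain (b).

From now on, translate so that $q=0$.

*Step 2. Case* (a). By (2.1), the assignment $T^ky\mapsto T^{k+1}y$ defines a linear isometry $U$ on the closed span of the orbit. Let $E$ be the closed convex hull of the orbit. Then $U(E)\subset E$, and $T=U$ on $E$ by Lemma 2.3.

Choose $\eta\in(0,1]$ such that $G=(I-U)^*(I-U)-\eta I$ satisfies $\langle Gy,y\rangle>0$. Note that $\|G\|\le4$. For $0<\gamma\le\eta/32$, define

$$Y=P_E(I+\gamma G),\qquad g=UY\quad\text{on }E.$$

For $x,x'\in E$ put $d=x-x'$ and $b=Yx-Yx'$. Firm nonexpansiveness gives

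$$\begin{aligned}\|b\|^2&\le\|d+\gamma Gd\|^2-\|d-b+\gamma Gd\|^2\\&\le(1-2\gamma\eta+32\gamma^2)\|d\|^2+2\gamma\|d-Ud\|^2-\tfrac12\|d-b\|^2\\&\le(1-\gamma\eta)\|d\|^2+4\gamma\|d-Ub\|^2.\end{aligned}$$

The last step uses $\|d-Ud\|\le\|d-Ub\|+\|d-b\|$. Thus $g$ satisfies (2.2). For small $\gamma$, Lemma 2.4 extends it to a mapping $h$ of the required kind.

Start at $x_0=y$. Then $x_n\in E$ and $x_{n+1}=U(x_n+\lambda_ne_n)$, where $e_n=Yx_n-x_n$. The projection inequality gives $\gamma\langle Gx_n,e_n\rangle\ge\|e_n\|^2$. Since $U$ preserves the quadratic form of $G$,

$$\langle Gx_{n+1},x_{n+1}\rangle\ge\langle Gx_n,x_n\rangle+(2\lambda_n/\gamma-4\lambda_n^2)\|e_n\|^2\ge\langle Gx_n,x_n\rangle.$$

Therefore $\|x_n-Tx_n\|^2\ge\langle Gy,y\rangle>0$ for all $n$.

*Step 3. Case* (b). After a dilation, $\|y_i\|\le1$ and $\|y_i-Ty_i\|\ge\delta$ for a new $\delta\in(0,1]$. Put $r_n=1$ and

$$\phi_j(s)=\frac1{10\cosh(s-j)},\quad j\ge0.$$

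Then $\sum_j\phi_j\le1/2$ and $|\phi_j'|,|\phi_j''|\le\phi_j$. By (4.1), $\theta_n\ge\theta_0e^{-\sigma s_n}$. So there are increasing integers $k_j$ with $\phi_j(s_n)\le2^{-j}\theta_n^3$ for $n\ge k_j$. Choose increasing integers $N_j\ge\max\{k_j,\theta_{k_j}^{-6},100/\delta\}$.

Using (b), select points $u_j$ successively from $(y_i)$ so that the sets $F_j=\{T^ku_j:k\le N_j^3\}$ satisfy

$$\operatorname{def}\le N_j^{-6}\ \text{on }F_j\cup\{0\},\qquad|\langle u,v\rangle|\le N_j^{-6}\quad(u\in F_i\cup TF_i,\ v\in F_j\cup TF_j,\ i<j).\tag{4.12}$$

By (2.1), the orbit of $u_j$ is $N_j$-stationary, and $\operatorname{def}\le6N_j^{-6}$ on $\{0\}\cup\bigcup_{i\ge j}F_i$. Let $a^j$ be the average of this orbit given by Lemma 2.5.

Define $z_n,h_n,d_n$ by (4.6), now with $J_n=\{j:k_j>n\}$. Then $z_n,h_n\in C$, and $N_j^{-1}\le\theta_n^6$ for $j\in J_n$. Lemma 2.3 gives (4.7). The indices outside $J_n$ have total weight at most $2\theta_n^3$ at $s_n$, so Taylor's formula again gives (2.6).

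Given $m$, choose $j$ with $1\le j-s_m<2$. Then $\phi_j(s_m)\gtrsim1$, so $j\in J_m$. Pairing $d_m$ with $Da^j_m$ gives $\|d_m\|\gtrsim1$. For $n<m$, stationarity and (4.12) give

$$\langle d_m-d_n,Da^j_m\rangle\ge\bigl(\phi_j(s_m)-\phi_j(s_n)\bigr)\|Da^j_m\|^2-O(\theta_n^6)\gtrsim\min\{1,s_m-s_n\}.$$

Hence (4.8) holds. As before, this proves (2.7) when $s_m-s_n>1$.

If $s_m-s_n\le1$, the indices outside $J_m$ have total weight $O(\theta_n^3)$ at both times, so we may sum over $J_m$ throughout. We then obtain (4.9) as before. By (4.12), the cross terms in its square total $O(\theta_n^6)$. This gives (4.10), and (2.4) gives (4.11). Using (4.12) once more for the cross terms, we deduce

$$\sum_{i\in J_m}\phi_i(s_n)(a^i_m-a^i_n)=O(\Gamma_{nm}),\qquad\sum_{i\in J_m}\phi_i'(s_n)(a^i_{m+1}-a^i_{n+1})=O(\Gamma_{nm}).$$

These estimates and (4.6)–(4.8) imply (2.7).

Lemma 2.7 now supplies a bounded sequence with $\|x_n-Tx_n\|\ge\|d_n\|-O(\sigma)\gtrsim1$. □

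## 5 Criteria for one mapping

We can now answer the question posed in the introduction.

**Theorem 5.1** *Let $C$ be a closed convex subset of a real Hilbert space, and let $T:C\to C$ be nonexpansive with a fixed point.*

(a) *All viscosity sequences with parameters satisfying* (i)–(iii) *are bounded if and only if* (B) *holds.*

(b) *All these sequences converge strongly if and only if* (B) *and* (R) *hold. The limit is then the solution of* (1.1).

*The sufficiency statements remain true without* (iii). *For any $\varepsilon>0$, the necessity statements remain true if only slow parameters and $(1+\varepsilon)$-Lipschitzian strong pseudo-contractions are admitted.*

*Proof* Under (B), each function $\tau_*(\varepsilon,\cdot)$ is bounded, so (i) implies (3.1). Sufficiency follows from Theorems 3.1 and 3.2.

Suppose that (B) fails. For some $\delta>0$, the nondecreasing function $f(t)=\tau_*(\delta,e^{\sqrt t})$ tends to infinity. Put $\lambda_0=1/2$ and

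$$\frac1{\lambda_{n+1}}=\begin{cases}1/\lambda_n+\lambda_n&\text{if }(1/\lambda_n+1)^A\le f(t_n),\\1/\lambda_n&\text{otherwise.}\end{cases}$$

Since $\lambda_n\ge1/(n+2)$, we have $t_n\to\infty$. Hence the first alternative occurs infinitely often, and $(\lambda_n)$ is slow. After its first occurrence, $\lambda_n^{-A}\le f(t_n)$. This implies (4.2), so Theorem 4.1 gives an unbounded viscosity sequence.

If (R) fails, Theorem 4.2 gives a viscosity sequence whose residuals stay away from zero. It cannot converge strongly, since any strong limit of (1.2) is a fixed point. □

**Theorem 5.2** *Let $C$ and $T$ be as in Theorem* 5.1.

(a) *All viscosity sequences with parameters $\lambda_n=(n+2)^{-a}$, for all $a\in(0,1]$, are bounded if and only if* (P) *holds.*

(b) *All these sequences converge strongly if and only if* (P) *and* (R) *hold. The limit is then the solution of* (1.1).

*The sufficiency statements hold for all $(\lambda_n)\subset(0,1)$ satisfying* (ii) *and $\lambda_n=O(n^{-a})$ for some $a>0$. For any $\varepsilon>0$, the necessity statements remain true if only $(1+\varepsilon)$-Lipschitzian strong pseudo-contractions are admitted.*

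*Proof* Assume (P) and $\lambda_n=O(n^{-a})$. Given $\varepsilon,c>0$, there are arbitrarily large $R$ with $\tau(\varepsilon,R)\le(\log R)^{a/2}$. For $n=\lfloor c^{-1}\log R\rfloor$ we have $e^{ct_n}\le R$, so

$$\bar\lambda_n\tau_*(\varepsilon,e^{ct_n})=O\bigl((\log R)^{-a/2}\bigr).$$

Thus (3.1) holds, and Theorems 3.1 and 3.2 give sufficiency.

If (P) fails, there are $\delta,\nu>0$ such that $\tau(\delta,R)\ge(\log R)^\nu$ for all large $R$. Choose $a\in(0,1/2]$ with $aA<\nu/2$, and let $\lambda_n=(n+2)^{-a}$. Then $t_n\ge\sqrt n$ for large $n$. For every $c>0$ we therefore have, eventually,

$$\tau_*(\delta,e^{ct_n})\ge(c\sqrt n)^\nu\ge\lambda_n^{-A}.$$

Theorem 4.1 applies. If (R) fails, use Theorem 4.2 with $a=1/2$. □

By Theorem 1.1, the constant $1+\varepsilon$ in these statements cannot be replaced by a number less than one. The theorems also show that (B) and (P) do not depend on the choice of $p$.

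**Example 5.3** The criteria differ already on the real line. Let $\omega:[0,\infty)\to(0,1]$ be nonincreasing, with $r\omega(r)$ nondecreasing. Then $Tx=-(1-\omega(|x|))x$ is nonexpansive and $|x|\le|x-Tx|\le2|x|$. For $|x|\le R$, one application of $T$ decreases $|x|$ by at least $|x|\omega(R)$ and at most $R\omega(R)$. Hence, for $0<\varepsilon<1$,

$$\frac{1-\varepsilon}{\omega(R)}\le\tau(\varepsilon,R)\le1+\frac{\log(2/\varepsilon)}{\omega(R)}.$$

So (R) always holds.

If $\omega(r)=1/\log\log(e^e+r)$, all viscosity sequences with the parameters of Theorem 5.2 converge, but some viscosity sequence with slow parameters is unbounded.

If $\omega(r)=1/\log(e+r)$, some viscosity sequence with $\lambda_n=(n+2)^{-a}$, $a<1$, is unbounded. All those with $a=1$ still converge, by Theorems 3.1 and 3.2.

Finally, $T=-P_{[-1,1]}$ satisfies (B) but not (R). Thus these two conditions are independent.

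**Remark 5.4** If $C=H$, $T$ is linear and $p=0$, then $\tau$ does not depend on $R$. Each of (R), (B) and (P) then says that $\|T^{k+1}-T^k\|\to0$. By the Katznelson–Tzafriri theorem [22], this means that the complex spectrum of $T$ meets the unit circle at most in the point $1$. The differences between the three conditions are therefore nonlinear phenomena.

**Remark 5.5** Theorems 5.1 and 5.2 concern families of parameter sequences. For a single prescribed slow sequence, Theorems 3.1 and 4.1 leave a gap, and we do not claim an exact boundedness criterion in that case.

## 6 Algorithm for several mappings

Products of averaged mappings were used with the alternative regularization method in [8, Section 4]. With fixed averaging weights they also satisfy our criteria, even on unbounded domains.

**Theorem 6.1** *Let $T_1,\dots,T_N:C\to C$ be nonexpansive with a common fixed point, and let $V_i=(1-\beta_i)I+\beta_iT_i$, where $\beta_i\in(0,1)$. Let $h:C\to C$ be a Lipschitzian strong pseudo-contraction, and let $(\lambda_n)\subset(0,1)$ satisfy* (i) *and* (ii). *Then, for every $x_0\in C$, the sequence*

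$$x_{n+1}=\lambda_nh(x_n)+(1-\lambda_n)V_N\cdots V_1x_n$$

*converges strongly to the point $x^*\in\bigcap_i\operatorname{Fix}(T_i)$ satisfying $\langle h(x^*)-x^*,x-x^*\rangle\le0$ for all $x\in\bigcap_i\operatorname{Fix}(T_i)$.*

*Proof* Let $p$ be a common fixed point and put $T=V_N\cdots V_1$. For every $u\in C$,

$$\|V_iu-p\|^2\le\|u-p\|^2-\frac{1-\beta_i}{\beta_i}\|u-V_iu\|^2.$$

Summation and the Cauchy–Schwarz inequality give

$$\|Tx-p\|^2\le\|x-p\|^2-c\|x-Tx\|^2,\qquad c=\frac1N\min_i\frac{1-\beta_i}{\beta_i}.$$

The same summation shows that $\operatorname{Fix}(T)=\bigcap_i\operatorname{Fix}(T_i)$. Since residuals are nonincreasing along orbits, $ck\|T^{k+1}x-T^kx\|^2\le\|x-p\|^2$. Thus $\tau(\varepsilon,R)\le\lceil1/(c\varepsilon^2)\rceil$ for all $R$. Conditions (R) and (B) hold, and Theorem 5.1 applies. □
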